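# Exactly Fitting a Tractable Probabilistic Knowledge Base with Hidden Classes Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A tractable probabilistic knowledge base (TPKB) models an uncertain taxonomy by letting each class choose its parent independently from earlier strata. Its parameters can be learned in closed form when nothing is hidden. We show that exact fitting becomes undecidable when the learner may introduce any finite number of hidden classes. The input is a finite list of assertions P(Q) = p and one assertion P(Q) > 0, where each Q is built from ground subclass atoms by conjunction and disjunction. Undecidability holds for a fixed list of queries in which a single probability varies, although each of these queries can be evaluated in polynomial time on any given TPKB. The problem is decidable when a bound on the number of strata is supplied. Consequently, no computable function bounds the number of strata that a satisfiable list may require. The proof rests on an inequality for disjoint paths in acyclic networks, which extracts an integer from the ancestors of six classes once certain three-class patterns are forbidden.

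## Introduction

The designer of a knowledge base rarely knows all of its classes in advance. Two classes may rise and fall together in the data because they share a superclass that nobody has named. A system that builds its own taxonomy should be able to introduce such a class. Three things are then wanted at once: (a) efficient inference, (b) freedom to add hidden structure, and (c) a way to tell whether some structure accounts for what is known.

The TPKBs of Niepert and Domingos (2014) were designed for the first goal. Their class hierarchy is a random tree in which parents are chosen independently, and a stratification of the classes rules out cycles. Their learning procedure has a closed form because the model has no latent variables. Hidden classes are a natural next step, since adding them leaves the semantics and the inference algorithms unchanged.

We prove that this step is incompatible with an exact solution to the third goal. The obstruction involves no objects, relations, attributes, or quantifiers. It lies in the class hierarchy alone.

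## Problem Statement and Contributions

We are given assertions about the probabilities of subclass queries, and we ask whether some finite TPKB satisfies all of them. For instance, suppose that

$$P(\mathtt{sub}(\mathtt{Actor},\mathtt{Person})\wedge \mathtt{sub}(\mathtt{Singer},\mathtt{Person}))=1/2,$$

$$P(\mathtt{sub}(\mathtt{Actor},\mathtt{Role})\wedge \mathtt{sub}(\mathtt{Singer},\mathtt{Role}))=1/2.$$

Suppose also that `Actor` and `Singer` are never comparable, and neither are `Person` and `Role`. No TPKB on these four classes and the root satisfies the assertions, because `Actor` and `Singer` would choose independently. One hidden class is enough. Make it the parent of both, and let it choose between `Person` and `Role` with equal probability.

One might expect a short list of assertions always to be explained by a moderate number of hidden classes, if it can be explained at all. This is false. We establish the following:

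- every recursively enumerable set of positive integers is the set of N for which a fixed list of assertions is consistent with one more assertion P(Q₀) = 1/N;
- consistency is undecidable for equalities together with one positivity assertion, and entailment is undecidable for equalities alone;
- consistency is decidable when the number of strata is bounded, or when every query is a single atom;
- in general, the number of strata needed has no computable bound.

These results concern exact fitting with arbitrarily many hidden classes. They do not affect learning from complete data.

## Related Work

Consistency of quantifier-free probability assertions is the basic problem of probabilistic logic (Nilsson 1986). Over arbitrary distributions it is NP-complete for linear assertions and decidable for polynomial ones (Fagin, Halpern, and Megiddo 1990). Recent work determines the effect of independence statements (Ibeling et al. 2023) and of prescribing the graph or the size of a causal model (Bläser et al. 2025). For a fixed network with finite observed variables, Carathéodory's theorem bounds the number of latent states needed (Rosset, Gisin, and Wolfe 2018). Our bound for a fixed number of strata uses the same idea.

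Undecidability is known for first-order probability logics (Abadi and Halpern 1994), for finite satisfiability of the temporal logic PCTL (Chodil and Kučera 2024), and for conditional independence implication (Li 2022). Those results use, respectively, quantifiers, nested probability operators, and named variables with unbounded ranges. Our assertions have none of these features. They constrain only the joint law of a fixed number of Boolean atoms. We know of no earlier undecidability result for such assertions about TPKBs.

The outline of our reduction is due to Hatami and Norine (2011). They reduce Hilbert's tenth problem to inequalities between graph densities, using a region that meets an algebraic curve only at points indexed by integers. That region comes from an inequality of Bollobás (1976), and our Lemma 4 is his inequality for complete multipartite graphs. The method has since been extended to weighted graphs (Blekherman, Raymond, and Wei 2022) and tournaments (Chen et al. 2024). Densities sample all vertices of the unknown graph. A ground query cannot refer to a hidden class at all, so the main task here is to find such a region among quantities visible at the named classes.

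The networks that approach equality in our inequality are products of the *whirls* of Lam and Pylyavskyy (2012). Their theory treats networks drawn on a cylinder, whereas we must handle every acyclic network that satisfies the assertions. The principle that a forbidden linkage forces planar behavior in an acyclic digraph goes back to Thomassen (1985). We prove the cyclic version that we need directly, after a reduction in the spirit of Hoeffding (1956).

## Specifications of Class Hierarchies

The class hierarchy of a TPKB is independent of its other random choices, so we describe only that component.

### Syntax

An *atom* is an expression sub(C, D), where C and D are class names. A *query* is built from atoms with ∧ and ∨. These are the ground subclass queries in the grammar of Niepert and Domingos. A conjunction may concern several different subclasses, as in the example above.

An *assertion* has the form P(Q) = p with p rational, or P(Q) > 0. A *specification* is a finite nonempty set of assertions. The classes that it mentions, together with the root `Thing`, are *named*.

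### Semantics

A *hierarchy* consists of a finite set of classes containing `Thing` and, for every other class C, a distribution p(C, ·) over parents. Its *support* is the digraph with an arc C → D whenever p(C, D) > 0. The support must be acyclic, which is equivalent to the existence of a stratification. The *stratification size* is the least number of strata, that is, the number of vertices on a longest path.

A possible world is drawn by choosing all parents independently. The atom sub(C, D) holds when D is a proper ancestor of C. A *model* of a specification is a hierarchy that contains the named classes and satisfies every assertion. Its remaining classes are *hidden*. A specification is *consistent* if it has a model. Parameters may be real unless we say otherwise.

## Probabilistic Reasoning

Every fixed query is tractable, by the pebbling technique of Fortune, Hopcroft, and Wyllie (1980). Put a pebble on each of the ν classes in the query. Repeatedly take the first occupied class in topological order, move all its pebbles to one random parent, and record the atoms that become true. On a hierarchy with M classes, this is an acyclic Markov chain with at most $M^\nu 2^{\nu^2}$ states. Dynamic programming gives the probability of the query.

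We now ask which values such probabilities can take together. If several classes lie below distinct, mutually incomparable ancestors, their paths to those ancestors are disjoint. This leads to the following definitions.

A *network* is a finite acyclic digraph with positive arc weights, six designated *sources* $s_i$ without incoming arcs, and six designated *sinks* $t_i$ without outgoing arcs, where $i\in\mathbb Z_6$. All other vertices are *inner*. A *linkage* is a set of six vertex-disjoint paths from the sources to the sinks. Its weight is the product of its arc weights.

A *reversal* is a set of three vertex-disjoint paths, from $s_a,s_b,s_c$ to $t_{a'},t_{b'},t_{c'}$ respectively, such that (a, b, c) and (a′, b′, c′) have opposite cyclic orientations. A *ring* is a network with at least one linkage and no reversal. We assume nothing about its size, width, or embeddability.

Every linkage of a ring preserves cyclic order. It therefore joins $s_i$ to $t_{i+R}$ for all i and a single *rotation* $R\in\{0,\dots,5\}$. Draw a linkage with probability proportional to its weight, and write $(x)_j=x(x-1)\cdots(x-j+1)$. When $\mathbb E R>0$, define

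$$\delta=\mathbb E R,\qquad u=1-\frac{\mathbb E (R)_2}{\delta^2},\qquad w=\frac{\mathbb E (R)_3}{\delta^3}-(1-u)(1-2u).$$

Note that u ≤ 1.

For example, for n ≥ 1 and 0 < y < 1, let $W_{n,y}$ have vertices (ℓ, i) with 0 ≤ ℓ ≤ n and $i\in\mathbb Z_6$. For ℓ < n, the vertex (ℓ, i) has an arc of weight 1 − y to (ℓ+1, i) and an arc of weight y to (ℓ+1, i+1). The sources form layer 0 and the sinks form layer n.

**Theorem 1.** *(a) Every ring with 0 < δ ≤ 1/100 satisfies, for every integer n ≥ 1,*

$$2\Big(\frac1n-u\Big)\Big(u-\frac1{n+1}\Big)\le w+17\delta .$$

*(b) The network $W_{n,y}$ is a ring with δ > 0. For fixed n, its parameters (δ, u, w) tend to (0, 1/n, 0) as y → 0.*

Thus, when u is positive and δ and w are sufficiently small, u must be close to the reciprocal of an integer, and every such reciprocal can be approached. All proofs are in the appendix. For part (a), we thin the ring until its linkages are described by independent binary choices. We then show that each choice changes the rotation by zero or by an odd amount. The essential point is that no single choice can change it by two.

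## Modeling and Learning

Theorem 1 lets a specification demand an integer without saying which one. We use one ring for each unknown of a Diophantine equation, and we use independent two-way choices to do arithmetic on probabilities.

**Theorem 2.** *Let A be a recursively enumerable set of positive integers. There are a specification $\Sigma_A$ and an atom $Q_0$ such that, for every integer N ≥ 1,*

$$\Sigma_A\cup\{P(Q_0)=1/N\}\ \text{ is consistent}\iff N\in A .$$

*One assertion of $\Sigma_A$ has the form P(Q) > 0. All others have the form P(Q) = p with p ∈ {0, 1/2, 1}. When N ∈ A, there is a model with rational parameters in which every class has at most two possible parents.*

The construction uses both joint queries and arbitrarily deep hierarchies. The next theorem shows that neither can be dispensed with.

**Theorem 3.** *Let Σ have r assertions and ν named classes.*

*(a) If Σ has a model of stratification size at most k, then it has such a model with at most $\nu(r+1)^k$ classes. The existence of such a model is decidable from Σ and k.*

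*(b) If every query of Σ is an atom and Σ is consistent, then Σ has a model without hidden classes. Consistency of such specifications is decidable.*

**Corollary 4.** *Allow any finite number of hidden classes.*

*(a) Consistency is complete for the recursively enumerable sets, with either real or rational parameters.*

*(b) Deciding whether a list of equality assertions entails P(Q) = 0 is complete for the complements of recursively enumerable sets. In particular, this entailment has no sound and complete effective proof system.*

*(c) For some fixed Σ and atom $Q_0$, no computable function of N bounds the least stratification size of the consistent specifications $\Sigma\cup\{P(Q_0)=1/N\}$.*

An algorithm that always terminates, and that finds an exact fit whenever one exists in its search space, must therefore restrict either that space or the assertions. By Theorem 3, bounding the number of strata is enough.

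## Future Work

Our proof uses one positivity assertion, and we do not know whether consistency remains undecidable without it. We also leave open the case in which the complete joint law of the named atoms is given. Finally, it would be useful to know how many strata are needed to fit a consistent specification within a prescribed additive error.

## Appendix: Proofs

### Thinning a Ring

We use the standard correspondence between linkages and matchings. For a network G, define a bipartite graph B(G) as follows. It has a vertex $v^{\rm out}$ for each source or inner vertex v, and a vertex $v^{\rm in}$ for each inner vertex or sink v. An arc v → v′ gives an edge $v^{\rm out}v'^{\,\rm in}$ of the same weight. Each inner vertex v also gives an *idle* edge $v^{\rm out}v^{\rm in}$ of weight 1.

Since G is acyclic, perfect matchings of B(G) correspond to linkages, with the same weights. The idle edges of a matching mark the unused vertices.

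**Lemma 1.** *Let G be a ring and let ψ be a real function on {0, …, 5}. There is a spanning subgraph B′ of B(G), with new positive weights, whose components are single edges and cycles, and whose random perfect matching satisfies*

$$\mathbb E' R=\mathbb E R,\qquad \mathbb E'\psi(R)\le\mathbb E\psi(R).$$

*Proof.* Delete all edges that lie in no perfect matching. Suppose that some vertex still has edges $e_1,\dots,e_d$ with d ≥ 3. The random matching contains exactly one of them. Let $\lambda_i>0$ be the probability of $e_i$. Let $\mu_i$ and $\psi_i$ be the expectations of R and ψ(R) conditioned on $e_i$.

Minimize $\sum\lambda'_i\psi_i$ over the nonempty compact polytope

$$\lambda'\ge0,\qquad \sum\lambda'_i=1,\qquad \sum\lambda_i'\mu_i=\mathbb ER .$$

A minimizing vertex of this polytope has at most two nonzero coordinates. Multiply the weight of $e_i$ by $\lambda'_i/\lambda_i$ and delete the edges of weight zero. The conditional laws given the surviving edges are unchanged, and $e_i$ now has probability $\lambda_i'$. Hence $\mathbb ER$ is preserved, $\mathbb E\psi(R)$ does not increase, and an edge has disappeared.

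Repeat until every degree is at most two and every edge lies in a perfect matching. The components are then single edges and cycles. ∎

### The Structure of a Thinned Ring

Fix such a graph B′, with cycles $\Gamma_1,\Gamma_2,\dots$, and fix one of its perfect matchings $M_0$. Every other perfect matching arises by *switching* some of the cycles, that is, by exchanging their matched and unmatched edges.

For this subsection, rotate the sink labels so that $M_0$ has rotation 0. Its paths $T_i$ from $s_i$ to $t_i$ are the *tracks*. Let H be the subgraph of G formed by the arcs represented in B′.

If a vertex of H is on no track, its idle edge belongs to $M_0$, so it has at most one incoming and one outgoing arc in H. It has exactly one of each, because every arc of H lies in a linkage of H. Such a vertex is therefore interior to a unique *step*, meaning a path between track vertices with no track vertex in its interior.

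A step from $T_i$ to $T_j$ has j − i ∈ {0, ±1} modulo 6. Otherwise, follow $T_i$, then the step, then $T_j$. This path forms a reversal with $T_{i-1}$ and $T_{i+1}$.

Put τ(v) = i if v lies on $T_i$ or is interior to a step that starts on $T_i$. Each arc v → v′ of H then has an *increment* in {−1, 0, 1} congruent to τ(v′) − τ(v).

Define an infinite acyclic cover $\widetilde H$. Its vertices are the pairs (v, h), where the *height* h is an integer congruent to τ(v) modulo 6. An arc v → v′ of increment Δ lifts to the arcs (v, h) → (v′, h + Δ). At each height there is exactly one source, one track, and one sink. Two paths *cross* if one starts lower than the other and ends higher.

**Lemma 2.** *No two vertex-disjoint source-to-sink paths in $\widetilde H$ cross.*

*Proof.* First, a disjoint crossing pair cannot be confined to five consecutive heights. It would project to two disjoint paths of H that avoid the sixth track, and these three paths would form a reversal.

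Now suppose that X and Y are disjoint, and that X starts lower and ends higher. We construct a confined crossing pair. List the track vertices of X and Y in an order compatible with reachability in $\widetilde H$, with the two sources first. A *cut* θ is a position in this list after its second or a later entry.

Let $x_\theta,y_\theta$ be the last listed vertices of X and Y before the cut. Let $x'_\theta,y'_\theta$ be their first listed vertices after the cut, using the sink of a path that has already ended. Write ht for height. Advancing the cut by one position changes at most one of $x_\theta,y_\theta$ and at most one of $x'_\theta,y'_\theta$. Each change alters a height by at most one.

Suppose that θ ≤ θ′, that $\mathrm{ht}(x_\theta)\ne \mathrm{ht}(y_\theta)$, and that $\mathrm{ht}(x'_{\theta'})\ne \mathrm{ht}(y'_{\theta'})$. The *(θ, θ′)-splice* replaces X by the path that follows a track from its source to $x_\theta$, follows X to $x'_{\theta'}$, and then follows a track to its sink. It replaces Y in the same way.

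The spliced paths are disjoint. Consider a vertex on the new initial part of X. It is not on the initial part of the other path up to $y_\theta$, since the heights differ. Any later track vertex of that path is reachable from $y'_\theta$, which then lies after the cut θ. Such a vertex cannot reach $x_\theta$, which lies before the cut.

Similarly, consider a vertex on the new final part of X, beyond $x'_{\theta'}$. It has a different height from the final part of the other path, which starts at $y'_{\theta'}$. All earlier track vertices of that path reach $y_{\theta'}$, so they are not reachable from $x'_{\theta'}$. The same arguments apply with X and Y exchanged, and the retained parts were already disjoint.

The difference $\mathrm{ht}(x_\theta)-\mathrm{ht}(y_\theta)$ is negative at the first cut and positive at the last. Hence there are cuts $\theta_1<\theta_2$ at which it equals −1 and +1, with value zero strictly between them. Between these cuts the common height is a constant i, because only one vertex changes at a time. So $x_\theta,y_\theta$ have heights in [i−1, i+1] for $\theta_1\le\theta\le\theta_2$, and one of $x_{\theta_2},y_{\theta_2}$ has height i.

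Let $\theta_3\ge\theta_2$ be the first cut at which $\mathrm{ht}(x'_\theta)\ne \mathrm{ht}(y'_\theta)$. It exists because the last cut qualifies. For $\theta_2\le\theta<\theta_3$, the vertices $x'_\theta,y'_\theta$ have a constant common height, which is within one of i. It follows that their heights lie in [i−2, i+2] for all $\theta_2\le\theta\le\theta_3$. This also holds when $\theta_3=\theta_2$.

The $(\theta_1,\theta_3)$-splice and the $(\theta_2,\theta_3)$-splice are therefore both confined to [i−2, i+2]. They start in opposite orders and end in the same order. One of them is a crossing pair, which is a contradiction. ∎

**Lemma 3.** *There are integers $\kappa_j$, each zero or odd, such that switching the cycles $\Gamma_j$ with j ∈ J changes the rotation of $M_0$ by $\sum_{j\in J}\kappa_j$ modulo 6.*

*Proof.* For q ≥ 1, let $H_q$ be the quotient of $\widetilde H$ obtained by reducing heights modulo 6q. Thus $H_1=H$. A system of 6q disjoint source-to-sink paths in $H_q$ lifts to a family of disjoint paths in $\widetilde H$, which induces a bijection from source heights to sink heights. By Lemma 2 this bijection preserves order, so it is a translation by some integer ρ. The increments of the arcs in the system sum to 6qρ.

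Take q = 1, and let $\kappa_j$ be the translation obtained by switching $\Gamma_j$ alone. The total increment of $M_0$ is zero, and changes in total increment add over disjoint cycles. This proves the formula for the rotation.

It remains to show that a nonzero $\kappa_j$ is odd. We need an observation about signs, valid in every $H_q$. Identify each source with the sink of the same index. A perfect matching then defines a permutation of the terminals and inner vertices. Its sign is $(-1)^{v}\operatorname{sgn}\pi$, where π is the permutation induced by the paths and v is the number of inner vertices they use.

Switching an alternating cycle with 2ℓ edges composes the matching's permutation with an ℓ-cycle. If ι of these edges are idle, the switch changes v by ι modulo 2. Therefore it multiplies sgn π by

$$(-1)^{\ell-1+\iota}.\tag{1}$$

Now put $q=|\kappa_j|$. Give idle edges increment zero, and negate the increment of an edge traversed from its in-end to its out-end. Traverse $\Gamma_j$ so that its edges outside $M_0$ go from out to in. The total increment is $6\kappa_j$, which vanishes modulo 6q. So $\Gamma_j$ lifts to a cycle in the bipartite graph of $H_q$, with the same length and the same number of idle edges. This cycle alternates with respect to the lift of $M_0$.

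Switching this one lifted cycle gives total increment $6\kappa_j=\pm6q$, and hence translation ±1. The induced permutation is a cycle on 6q points and has sign −1. By (1), switching $\Gamma_j$ in H also gives sign −1. A rotation of six points by $\kappa_j$ has sign $(-1)^{\kappa_j}$. Thus $\kappa_j$ is odd. ∎

### Proof of Theorem 1

Fix n ≥ 1 and put

$$\alpha=\frac1n,\qquad\beta=\frac1{n+1},\qquad a=3-2\alpha-2\beta,\qquad b=2(1-\alpha)(1-\beta).$$

Then 0 ≤ a ≤ 3 and 0 ≤ b ≤ 2. For every x,

$$(1-x)(1-2x)-a(1-x)+b=2(x-\alpha)(x-\beta).\tag{2}$$

**Lemma 4 (after Bollobás 1976).** *If S is a finite sum of independent Bernoulli variables and $\lambda=\mathbb ES$, then*

$$\mathbb E(S)_3-a\lambda\,\mathbb E(S)_2+b\lambda^3\ge0 .$$

*Proof.* Assume λ > 0, and divide the Bernoulli parameters by λ to get a probability vector x. The expression equals $\lambda^3(6e_3(x)-2ae_2(x)+b)$, where $e_j$ is the elementary symmetric polynomial of degree j.

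Among the minimizers on the simplex, choose one with the fewest nonzero coordinates. If we vary two nonzero coordinates while fixing their sum, the expression is affine in their product. The coefficient of the product is negative, since otherwise we could set one of them to zero. So the two coordinates are equal. The minimizer is therefore uniform on some number m of coordinates. By (2), its value is $2\lambda^3(1/m-\alpha)(1/m-\beta)$, which is nonnegative because m is an integer. ∎

*Proof of part (a).* Let $\psi(x)=(x)_3-a\delta(x)_2+b\delta^3$. By (2),

$$\mathbb E\psi(R)=\delta^3\big(w+2(u-\alpha)(u-\beta)\big).$$

It suffices to prove that $\mathbb E\psi(R)\ge-17\delta^4$. By Lemma 1, we may do so for the thinned graph B′, where R still has mean δ.

Choose $M_0$ to use a heavier half of each cycle. The cycles are then switched independently, with probabilities $p_j\le1/2$. Discard those with $\kappa_j=0$. Lemma 3 gives

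$$R\equiv R_0+\sum_j\kappa_j\xi_j\pmod 6,$$

where $R_0$ is the rotation of $M_0$, the $\xi_j$ are independent Bernoulli($p_j$) variables, and all $\kappa_j$ are odd.

Let $\sigma=\sum p_j$. Since $P(R\neq0)\le\delta$,

$$1-2\delta\le\mathbb E(-1)^R\le\prod_j(1-2p_j)\le e^{-2\sigma}.$$

Hence σ ≤ 2δ. Also $P(R=R_0)\ge1-\sigma>\delta$, so $R_0=0$.

Let S be the sum of the $\xi_j$ with $\kappa_j\equiv1\pmod 6$. Put $\lambda=\mathbb ES$ and γ = σ − λ. The remaining $\kappa_j$ are congruent to 3 or 5. Let $\mathcal E$ be the event that one of their variables equals 1. This event is independent of S and has probability at most γ. Outside it, R = S mod 6.

We have $\mathbb E(S)_j\le\lambda^j$ for all j, and $S\le(S)_3\le(S)_4$ when S ≥ 6. These facts give three estimates.

First, $\mathbb E(R-S)\le5\gamma$, while $\mathbb E(S-R)\le\mathbb E[S;S\ge6]+\mathbb E[S;\mathcal E]\le\lambda^4+\lambda\gamma$. Thus

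$$|\delta-\lambda|\le5\gamma+\lambda^4.\tag{3}$$

Second, R ≤ S outside $\mathcal E$, and always $(R)_2\le20$. Thus

$$\mathbb E(R)_2\le\mathbb E(S)_2+20\gamma.\tag{4}$$

Third, with probability at least γ(1 − σ), exactly one $\xi_j$ equals 1 and it is not a summand of S. In that case R ∈ {3, 5} and $(R)_3\ge6$. Adding the contribution of the event that $\mathcal E$ fails and S ≤ 5, we get

$$\mathbb E(R)_3\ge\mathbb E(S)_3-\lambda^4-\gamma\lambda^3+6\gamma(1-\sigma).\tag{5}$$

Lemma 4 and λ ≤ 2δ imply

$$\mathbb E\psi(S)\ge-|\delta-\lambda|\big(a\lambda^2+b(\delta^2+\delta\lambda+\lambda^2)\big)\ge-26\delta^2|\delta-\lambda| .$$

Combining this with (3), (4), and (5) gives

$$\mathbb E\psi(R)\ge\gamma\,(6-72\delta-130\delta^2-8\delta^3)-(1+26\delta^2)\lambda^4 .$$

For δ ≤ 1/100 the coefficient of γ is positive, and $(1+26\delta^2)\lambda^4\le17\delta^4$. ∎

*Proof of part (b).* Lift the second coordinates of three disjoint paths in $W_{n,y}$ to integers that initially satisfy $i_1<i_2<i_3<i_1+6$. Each of the three gaps changes by at most one per layer and never vanishes. The inequalities persist, so there is no reversal.

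A linkage occupies all six vertices of each layer. Between two layers, either all paths keep their second coordinate or all increase it. So R is a Binomial(n, p) variable reduced modulo 6, where $p=y^6/(y^6+(1-y)^6)$. In particular δ > 0. For fixed n and j = 1, 2, 3 we have $\mathbb E(R)_j=(n)_jp^j+O(p^6)$. The three limits follow. ∎

### Encoding Rings and Arithmetic

We divide the named classes other than `Thing` into disjoint *blocks*. A *ring block* has six sources $s_i$ and six sinks $t_i$. A *coin* c has one source and two sinks. Write $c^+$ and $c^-$ for the atoms that place its source below its first and second sink, and call $[c]=P(c^+)$ its *value*. Table 1 lists the assertions imposed on the blocks.

| | Assertion | Range |
|---|---|---|
| A1 | $P(\mathtt{sub}(t,t'))=0$ | distinct sinks t, t′ of any blocks |
| A2 | $P(\bigvee_t\mathtt{sub}(s,t))=1$ | each source s, with t ranging over the sinks of its block |
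| A3 | $P(\mathtt{sub}(s_a,t_{a'})\wedge\mathtt{sub}(s_b,t_{b'})\wedge\mathtt{sub}(s_c,t_{c'}))=0$ | each ring block and each pair of oppositely oriented triples |

Table 1: The structural assertions.

For a ring block and ρ ∈ {0, …, 5}, put $Z_\rho=P(\bigwedge_i\mathtt{sub}(s_i,t_{i+\rho}))$.

**Lemma 5.** *In every model of A1–A3, the families of source-to-sink atoms of different blocks are mutually independent, and $P(c^-)=1-[c]$ for each coin. If a ring block has $\sum_\rho Z_\rho>0$, then its normalized vector $(Z_\rho)$ is the law of the rotation of a ring.*

*Proof.* The ancestors of a class form a chain. By A1 and A2, each source almost surely lies below exactly one sink, and that sink belongs to its own block. This gives the claim about $c^-$.

For a block $\mathcal B$, let $V_{\mathcal B}$ be the set of classes reached in the support by starting at its sources and stopping at its sinks. Every path in the support occurs with positive probability and extends to `Thing`. By A2, every class in $V_{\mathcal B}$ therefore is or reaches a sink of $\mathcal B$.

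If two of these sets met, a source would lie below a sink of another block with positive probability. So the sets are disjoint. The atoms of $\mathcal B$ are determined by the parent choices of the nonsink classes in $V_{\mathcal B}$, which proves independence.

For a ring block, take the support on $V_{\mathcal B}$, weighted by p, and omit the arcs leaving sinks. Attach a fresh source to each $s_i$ by an arc of weight 1. In any possible world, paths that lead to distinct sinks are disjoint. The probability of a given family of disjoint paths is the product of its weights. Hence A3 excludes reversals, and $Z_\rho$ is the total weight of the linkages of rotation ρ. ∎

**Lemma 6.** *Consider some ring blocks and a coin $c_0$. Let a finite system of inequalities Φ ≥ 0 and Φ > 0 be given, at least one of them strict, where each Φ is an integer polynomial in $[c_0]$ and the numbers $Z_\rho$ of the blocks. There is a specification containing A1–A3 with the following properties.*

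1. *It has one positivity assertion, and its other assertions have values in {0, 1/2, 1}.*
2. *Each of its models satisfies the system.*
3. *Any rational value of $[c_0]$ in [0, 1] and any networks $W_{n,y}$ with rational y, one for each ring block, that together satisfy the system extend to a model. This model has rational parameters and at most two possible parents per class.*

*Proof.* We add coins as needed and impose A1–A3 on all blocks. Reserve two coins g and h, and assert that both have value 1/2. Let Q be a query in the source-to-sink atoms of blocks other than h, and let c ≠ h be a coin. By Lemma 5, the assertion

$$P\big((h^+\wedge Q)\vee(h^-\wedge c^-)\big)=1/2$$

is equivalent to [c] = P(Q).

We can thus store any $Z_\rho$ in a coin. Taking $Q=c_1^+$ copies a value or equates two values. Taking $Q=c_1^+\wedge c_2^+$ for distinct coins multiplies values. Taking $Q=(g^+\wedge c_1^+)\vee(g^-\wedge c_2^+)$ averages them. The constants 0 and 1 can be asserted directly.

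Write $\Phi=\Phi_1-\Phi_2$, where each $\Phi_i$ is a sum of exactly $2^\ell$ terms and each term is zero or a monomial with coefficient one. The operations above produce coins with values $\Phi_1/2^\ell$ and $\Phi_2/2^\ell$, both in [0, 1]. Add a slack coin c and impose

$$\tfrac12\big(\Phi_2/2^\ell+[c]\big)=\tfrac12\big(\Phi_1/2^\ell+0\big).$$

A suitable value [c] exists exactly when Φ ≥ 0, and it is positive exactly when Φ > 0. Finally assert $P(\bigwedge c^+)>0$, where the conjunction ranges over the slack coins of the strict inequalities. By independence, this says that all their values are positive. Properties 1 and 2 follow.

For property 3, take disjoint copies of the given networks and read their weights as parent probabilities. Let each coin's source choose directly between its two sinks with the required rational probability. Give every sink the parent `Thing`. Then A1 and A2 hold by construction, A3 holds by Theorem 1(b), and the remaining assertions hold by the choice of coin values. ∎

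### Proof of Theorem 2

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1970). For every recursively enumerable set A of positive integers, there is an integer polynomial f such that N ∈ A if and only if $f(N,x_1,\dots,x_m)=0$ has a solution in positive integers. We may assume m ≥ 1.

Let d ≥ 1 bound the degree of f in each variable. Then

$$F(z,u_1,\dots,u_m)=(zu_1\cdots u_m)^d\,f(1/z,1/u_1,\dots,1/u_m)$$

is an integer polynomial. Let L be the sum of the absolute values of the coefficients of all the derivatives $\partial F/\partial u_j$. On the unit cube, changing each $u_j$ by at most t changes F by at most Lt. Choose a rational η with

$$0<\eta\le1/100,\qquad(1+36L)\,\eta<2^{-md}.$$

Take m ring blocks and a coin $c_0$. Set $Q_0=c_0^+$ and $z=[c_0]$. Let $\delta_j,u_j,w_j$ be the parameters computed from the normalized vector $(Z_{j,\rho})_\rho$ of block j. Put

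$$\Pi=zu_1\cdots u_m,\qquad\varepsilon=\eta\,\Pi^{d+2}.$$

Consider the following system, in which j ranges from 1 to m:

$$\sum_\rho\rho Z_{j,\rho}>0,\qquad u_j>0,\qquad\delta_j\le\varepsilon,\qquad w_j\le\varepsilon,\qquad-\varepsilon\le F(z,u_1,\dots,u_m)\le\varepsilon .\tag{6}$$

All terms are rational functions. Their denominators are products of positive constants and powers of $\sum_\rho Z_{j,\rho}$ and $\sum_\rho\rho Z_{j,\rho}$. The first condition makes these sums positive, so we can clear denominators. Let $\Sigma_A$ be the specification given by Lemma 6. It does not depend on N.

*Suppose that N ∈ A.* Let $(x_1,\dots,x_m)$ be a solution. Set z = 1/N and use $W_{x_j,y}$ for block j. As y → 0, Theorem 1(b) gives $u_j\to1/x_j$, while $\delta_j$, $w_j$, and F tend to zero. Meanwhile ε tends to a positive limit. So (6) holds for all sufficiently small rational y > 0, and Lemma 6 supplies a model of the required form.

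*Suppose that $\Sigma_A$ has a model with z = 1/N.* Then (6) holds. By Lemma 5, each triple $(\delta_j,u_j,w_j)$ belongs to a ring. We have $0<\Pi\le u_j\le1$ and $0<\delta_j\le\varepsilon\le1/100$.

Fix j and choose n with $1/(n+1)<u_j\le1/n$. Theorem 1(a) gives

$$\Big(\frac1n-u_j\Big)\Big(u_j-\frac1{n+1}\Big)\le9\varepsilon .$$

The two factors are nonnegative, and their sum is $1/(n(n+1))\ge u_j^2/2$. The larger is therefore at least $u_j^2/4$, and the smaller is at most $36\varepsilon/u_j^2$. Hence some $x_j\in\{n,n+1\}$ satisfies

$$\Big|u_j-\frac1{x_j}\Big|\le\frac{36\varepsilon}{\Pi^2},\qquad\frac1{x_j}\ge\frac{u_j}2 .$$

It follows that

$$\Big|F\Big(z,\frac1{x_1},\dots,\frac1{x_m}\Big)\Big|\le\frac{(1+36L)\varepsilon}{\Pi^2}<\Big(\frac{\Pi}{2^m}\Big)^d\le\Big(\frac z{x_1\cdots x_m}\Big)^d .$$

By the definition of F, this says that $|f(N,x_1,\dots,x_m)|<1$. The value is an integer, so it is zero and N ∈ A. ∎

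### Proof of Theorem 3

(a) Fix a class C other than `Thing`. The vector of the r query probabilities is a convex combination, with coefficients p(C, D), of the vectors obtained by fixing the parent of C to be D. By Carathéodory's theorem, the same vector is a convex combination of at most r + 1 of those with p(C, D) > 0. Replace p(C, ·) accordingly, and do this for each class in turn. No query probability changes, and no arc is added.

Now delete every class that is unreachable from the named classes. At most $\nu\sum_{j<k}(r+1)^j\le\nu(r+1)^k$ classes remain. There are finitely many supports of this size. On each of them the query probabilities are explicit polynomials in the parameters, so consistency is decidable by Tarski's (1951) procedure for the real field.

(b) Let p′(C, D) be the probability that D is the nearest named proper ancestor of the named class C. This defines a hierarchy on the named classes. The path from a single class to `Thing` is a Markov chain, and the named classes along it form a Markov chain with transition probabilities p′. Every atom therefore keeps its probability. Decidability follows as in (a). ∎

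### Proof of Corollary 4

Consistent specifications can be enumerated. For real parameters, enumerate supports and apply Tarski's procedure. For rational parameters, enumerate hierarchies. Theorem 2, applied to a complete recursively enumerable set A, gives hardness in both cases. This proves (a).

A list of equalities fails to entail P(Q) = 0 exactly when it is consistent with P(Q) > 0. The specifications of Theorem 2 have this form, which proves the completeness claim in (b). The valid entailments are therefore not recursively enumerable, whereas the theorems of an effective proof system are.

For (c), take $\Sigma=\Sigma_A$ with A recursively enumerable and undecidable. A computable bound on the stratification size, together with Theorem 3(a), would decide A. ∎
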